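# Generalized Nyström Approximation of Most of Any Matrix from O(k/δ) Uniform Rows and Columns and a Core of Size poly(k/δ)

Claude

*Autonomous unpublished manuscript*

***Abstract*—Uniform sampling lets the generalized Nyström method estimate a principal subspace without a pass over the data, which makes it attractive for PCA-based hashing. We determine how much sampling is needed when nothing is assumed about the matrix and a small fraction of its rows and columns may be ignored. Let $X$ be any $m\times n$ matrix with $m,n\ge1/\delta$. We read $O(k/\delta)$ uniform rows and columns and $\mathrm{poly}(k/\delta)$ further entries, and return a matrix of rank at most $k$. With probability 0.9, its Frobenius error outside some $30\delta$ fraction of the rows and columns is no larger than the best rank-$k$ error outside the best $\delta$ fraction. The ignored rows and columns are not identified. The running time is linear in $m+n$, plus a term exponential in $\mathrm{poly}(k/\delta)$. For large matrices, the number of entries read is optimal up to a constant, even among adaptive algorithms. We also give a polynomial-time method that reads only $O((k/\delta)\log(k/\delta))$ rows and columns. It has rank $O(k\log(k/\delta))$, tolerates outlying columns, and meets the corresponding bound in expectation.**

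***Keywords*—CUR decomposition; generalized Nyström approximation; hashing; query complexity; robust PCA; uniform sampling**

## I. Introduction

Many data-dependent hashing methods project the data onto a principal subspace and then quantize the result. PCA followed by iterative quantization (ITQ) [2] is the standard example. When both the dimension and the number of points are large, finding the subspace dominates the cost of training.

Yun, Kim and Choi [1] proposed to estimate this subspace by the generalized Nyström method [3], with rows and columns sampled uniformly. Uniform sampling avoids the pass over the data needed to compute sampling probabilities, and in their experiments it lost little accuracy. Their work raises a basic question. On arbitrary data, how many uniform rows and columns does it take to do as well as the full SVD?

Taken literally, the question has a discouraging answer. A matrix with one nonzero entry has rank one, and finding that entry takes $\Omega(mn)$ queries. The usual remedy is to assume incoherence, a property that a single unusual point or feature can destroy. A retrieval system, however, can often afford to represent a few points and features badly. We therefore make no assumption about the matrix, and ask for accuracy on all but an $O(\delta)$ fraction of its rows and columns.

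This paper has three contributions.

1. **An optimal upper bound (Theorem 1).** With probability 0.9, $O(k/\delta)$ uniform rows and columns and a uniform core of $\mathrm{poly}(k/\delta)$ entries give a rank-$k$ approximation with approximation factor one on the retained submatrix. The benchmark may itself discard a $\delta$ fraction of arbitrarily corrupted rows and columns. Processing the core takes time exponential in $\mathrm{poly}(k/\delta)$.
2. **A polynomial-time method (Theorem 2).** It needs no core and loses one logarithmic factor in the rank and the sample size. Its guarantee is in expectation, and its benchmark discards columns only.
3. **A matching lower bound (Theorem 3).** For small $\delta$ and large matrices, every algorithm needs $\Omega((m+n)k/\delta)$ entries, even if it is adaptive, may output any rank, and competes only with the ordinary SVD.

The query complexity is therefore $\Theta((m+n)k/\delta)$ once $m$ and $n$ exceed a polynomial in $k/\delta$. That polynomial has high degree, so Theorem 1 describes what is possible and is not a practical method. We report no experiments.

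## II. Generalized Nyström Approximation

### A. Notation

For $X\in\mathbb R^{m\times n}$, we write $x_j$ for a column, $x^i$ for a row, $X_k$ for a best rank-$k$ approximation and $X^+$ for the pseudoinverse. The submatrix on rows $I$ and columns $J$ is $X_{I,J}$, and $X_T$ consists of the rows in a list $T$. A *uniform list* consists of independent uniform indices.

The average of the entries of $G$ is $\langle G\rangle$. Squares and minima of error matrices are taken entrywise. *Weights* are vectors $p\in[0,1]^m$, and $\operatorname{loss}(p)=1-\frac1m\sum_ip_i$. The symbols $A_0,A_1,\dots$ denote sufficiently large absolute constants.

### B. Generalized Nyström Method and Trimmed Error

Let $T$ and $S$ be uniform lists of $r$ rows and $c$ columns. Put $R=X_T$, $C=X_{:,S}$ and $W=X_{T,S}$. We consider approximations

$$\widetilde X=CZR,\qquad Z\in\mathbb R^{c\times r}.$$

The method of [1] corresponds to $Z=W_k^+$.

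An *$\alpha$-block* is a product $I\times J$ that omits at most $\alpha m$ rows and at most $\alpha n$ columns. Our benchmark is

$$\mathrm{OPT}_\delta=\min_{\delta\text{-blocks }I\times J}\ \ \min_{\operatorname{rank}L\le k}\|(X-L)_{I,J}\|_F^2\ \le\ \|X-X_k\|_F^2 .$$

For a matrix $G$ with nonnegative entries, define

$$t_\alpha(G)=\min\Big\{\tfrac1{mn}\textstyle\sum_{i,j}p_iq_jG_{ij}:\ \operatorname{loss}(p),\operatorname{loss}(q)\le\alpha\Big\}.$$

For fixed $q$, some minimizing $p$ has at most one fractional entry. Set that entry to zero, and then treat $q$ in the same way. If $m,n\ge1/\delta$, this gives an $(\alpha+\delta)$-block on which $G$ sums to at most $mn\,t_\alpha(G)$. We call this step *rounding*.

### C. Previous Error Bound Analysis

Norm-based sampling gives additive errors [4], [5]. Boutsidis and Woodruff [6] obtain a factor $1+\epsilon$ with $O(k/\epsilon)$ rows and columns, but read the whole matrix to choose them.

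For uniform sampling, the bound in [1] contains a term of at least $m\epsilon_2\|X\|_2$ and requires $r\ge1/(\gamma\epsilon_2)^2$, where $\gamma$ is a truncation parameter. When $\gamma\le1$ and $r\le m$, this term is at least $\|X\|_F$. Later analyses assume incoherence or related structure [7], [8], or bounded entries [9]. For bounded entries, additive squared error $\epsilon mn$ is attainable from $O((m+n)k\log(m+n)/\epsilon)$ random entries [10].

The closest assumption-free result is the partial matrix completion of Kelner et al. [11], who also measure error on a large unknown submatrix. For $m\ge n$, they use $\widetilde O(km^{1+o(1)})$ random entries and rank $km^{o(1)}$, and approximate the input to within a constant times the noise bound on 99% of the rows and columns. Their observation model is more restrictive than ours, and their algorithm runs in polynomial time.

Chierichetti et al. [12] and Bhaskara and Kumar [13] show that uniform columns approximate a constant fraction of all columns. The latter deduce a $(1+\epsilon)$-approximation with outlying columns. It discards fewer extra columns than ours, but reads the whole matrix, and its rank bound is at least of order $k/\epsilon^6$.

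## III. Hashing with Generalized Nyström

### A. PCA-based Hashing

PCA+ITQ encodes a point $x$ as $\operatorname{sgn}(Q^\top U^\top x)$, where $U$ spans the principal subspace and $Q$ is a learned rotation. Either algorithm below supplies a substitute for $U$, namely a basis of the column space of $\widetilde X$. As in [1], our guarantees concern low-rank approximation error, not retrieval precision.

### B. Two Sampling Schemes

Algorithm 1 uses one small submatrix to propose candidates for $Z$ and a second to choose among them. Together these form the *core*. The parameters are

$$r=c=\lceil A_0k/\delta\rceil,\qquad s_1=\lceil A_1k^2/\delta^8\rceil,\qquad s_2=\lceil A_2k^6/\delta^{18}\rceil,\qquad \kappa=\frac{\delta^4}{384k^2}.$$

**Algorithm 1** (rank $k$)

1. Draw independent uniform row lists $T,T_1,T_2$ of lengths $r,s_1,s_2$, and column lists $S,S_1,S_2$ of lengths $c,s_1,s_2$. Read $C$, $R$, $X_{T_1,S_1}$ and $X_{T_2,S_2}$.
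2. For every pair of sublists $T'\subseteq T_1$ and $S'\subseteq S_1$, find $Z$ of rank at most $k$ minimizing $\|(X-CZR)_{T',S'}\|_F$. Call $Y=CZR$ a *candidate*.
3. For each candidate and each $b>0$, let
$$\psi'_Y(b)=t_{9\delta}\big(\min\{1,(X-Y)^2/b^2\}_{T_2,S_2}\big),$$
and extend this to $b=0$ by continuity. The *score* of $Y$ is the least $b\ge0$ with $\psi'_Y(b)\le\kappa$.
4. Return a candidate of least score, in factored form.

Each minimization in step 2 has a closed-form solution by the SVD [14]. Step 3 can be done by enumerating the vertices of the weight polytopes. The total cost is $O((m+n)k^2/\delta)+2^{\mathrm{poly}(k/\delta)}$, assuming exact arithmetic and SVDs. Enumerating subsets of a sample is a device from property testing [15], and the score is a variant of the S-estimator of scale [16].

Algorithm 2 uses $c=\lceil A_3(k/\delta)\log(k/\delta)\rceil$, $K=4k+\lceil8\delta c\rceil$ and $r=\lceil K/\delta\rceil$.

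**Algorithm 2** (polynomial time)

1. Draw independent uniform lists $T$ and $S$, and read $R$ and $C$.
2. Let $U$ contain the top $\min\{K,\operatorname{rank}C\}$ left singular vectors of $C$.
3. Return $\widetilde X=U(U_T)^+R$ in factored form.

## IV. Approximation Error Bounds with Uniform Sampling

Throughout Sections IV-A to IV-C, we assume $0<\delta\le1/30$ and $m,n\ge1/\delta$.

### A. Regression, Reweighting and Concentration

The first lemma is a form of the leave-one-out identity for least squares. Forster and Warmuth [17] used the factor $(1-h)^2$ to shrink predictions. Here it is a weight on the row.

**Lemma 1.** *Let $F\in\mathbb R^{m\times d}$ and $Y\in\mathbb R^{m\times N}$. For a list $T$, put $B_T=(F_T)^+Y_T$. Let $T+i$ be the list with $i$ appended, let $h$ be the last diagonal entry of $H=F_{T+i}(F_{T+i})^+$, and put $p_i(T)=(1-h)^2$.*

*(a) The quantity $p_i(T)\|y^i-f^iB_T\|^2$ is the squared norm of the last row of $Y_{T+i}-HY_{T+i}$.*

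*(b) The weight $p_i(T)$ does not decrease when $T$ is extended.*

*(c) For a uniform list of length $r$,*
$$\mathbb E\operatorname{loss}(p(T))\le\frac{2d}{r+1},\qquad \mathbb E\sum_ip_i(T)\|y^i-f^iB_T\|^2\le\min_B\|Y-FB\|_F^2 .$$

*Proof:* Replace the last row of $Y_{T+i}$ by $f^iB_T$. Then $B_T$ solves the enlarged least-squares problem, and the last residual is zero. Restoring that row changes the residual by $(1-h)(y^i-f^iB_T)$. This proves (a).

Part (b) follows from $h=\min\{\|a\|^2:a^\top F_{T+i}=f^i\}$.

For (c), take $i$ uniform, so that the $r+1$ indices are exchangeable. Then $\mathbb Eh\le d/(r+1)$, and $1-p_i\le2h$. The expected squared last residual equals the expected average squared residual. This is at most $\|Y-FB\|_F^2/m$ for every fixed $B$. ∎

The next lemma adapts the reweighting theorem of Cohen et al. [18] to points near a subspace.

**Lemma 2.** *Let $a_1,\dots,a_n$ each lie within squared distance $t$ of a subspace of dimension at most $d$. Let $\eta\in(0,1)$, $\tau=2d/\eta$ and $\lambda=\eta t/d$. There are weights $w$, equal to one at all but at most $\eta n$ indices, such that*
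$$w_ja_ja_j^\top\preceq\tau(\Sigma_w+\lambda\,\mathrm{Id})\ \text{ for all }j,\qquad\text{where }\Sigma_w=\tfrac1n\textstyle\sum_jw_ja_ja_j^\top .$$

*Proof:* First let $t>0$. The weights satisfying these inequalities form a nonempty compact set. Choose $w$ in it maximizing $\sum_jw_j$.

Raising $w_j$ only relaxes the other inequalities. So every index with $w_j<1$ satisfies $w_ja_j^\top(\Sigma_w+\lambda\,\mathrm{Id})^{-1}a_j=\tau$. Let $\rho$ be the fraction of such indices, and let $\Sigma'$ be their contribution to $\Sigma_w$. The eigenvalues of $\Sigma'$ beyond the first $d$ sum to at most $\rho t$. Hence
$$\rho\tau\le\operatorname{tr}\Sigma'(\Sigma'+\lambda\,\mathrm{Id})^{-1}\le d+\rho t/\lambda ,$$
which gives $\rho\le\eta$. For $t=0$, let $t\downarrow0$ along a subsequence on which the weights converge. ∎

**Corollary 1.** *Fix $F\in\mathbb R^{m\times d}$ and $F'\in\mathbb R^{d\times n}$, and let $\tau=2d/\eta$. There are weights $w,w'$, each equal to one outside an $\eta$ fraction of the indices, and vectors $u_i,v_j$ of squared norm at most $\tau$, with the following properties. The averages of $u_iu_i^\top$ and of $v_jv_j^\top$ are identity matrices. For every $D=FMF'$ there is a matrix $\Theta$ with*
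$$\bar D_{ij}:=\sqrt{w_iw'_j}\,D_{ij}=u_i^\top\Theta v_j .$$
*In particular, $\langle\bar D^2\rangle=\|\Theta\|_F^2$ and $\bar D_{ij}^2\le\tau^2\langle\bar D^2\rangle$.*

*Proof:* Apply Lemma 2 with $t=0$ to the rows of $F$ and, separately, to the columns of $F'$. Whiten each weighted family on its span. ∎

We also need a sampling lemma of the kind used for dense optimization problems [19].

**Lemma 3.** *Let $G\in[0,1]^{m\times n}$, and let $G'$ be its submatrix on independent uniform lists of $s$ rows and $s$ columns. Then*
$$\Pr\big(|t_\alpha(G')-t_\alpha(G)|>16/\sqrt s+\epsilon\big)\le2e^{-\epsilon^2s}.$$

*Proof:* Put $g_p(j)=\frac1m\sum_ip_iG_{ij}$. Linear programming duality in $q$ gives
$$t_\alpha(G)=\min_{\operatorname{loss}(p)\le\alpha}\ \max_{0\le\theta\le1}\Big[(1-\alpha)\theta+\tfrac1n\textstyle\sum_j\min\{g_p(j)-\theta,0\}\Big].$$
Sample the columns $j_1,\dots,j_s$ first. For independent random signs $\sigma_l$,
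$$\mathbb E\sup_p\Big|\tfrac1s\textstyle\sum_l\sigma_lg_p(j_l)\Big|\le\tfrac1m\textstyle\sum_i\mathbb E\Big|\tfrac1s\sum_l\sigma_lG_{ij_l}\Big|\le s^{-1/2}.$$
The constants $\theta$ contribute at most another $s^{-1/2}$. Symmetrization and the contraction inequality each cost a factor two, so sampling the columns changes $t_\alpha$ by at most $8/\sqrt s$ in expected absolute value. The same argument then applies to the rows. Finally, each of the $2s$ indices affects $t_\alpha(G')$ by at most $1/s$, and McDiarmid's inequality applies. ∎

### B. Main Theorem

**Theorem 1.** *Let $X\in\mathbb R^{m\times n}$ be arbitrary, with $0<\delta\le1/30$ and $m,n\ge1/\delta$. Algorithm 1 reads $O((m+n)k/\delta+k^{12}/\delta^{36})$ entries, chosen nonadaptively, and returns $\widetilde X=CZR$ of rank at most $k$. With probability at least $0.9$, there is a $30\delta$-block $I\times J$ such that*
$$\|(X-\widetilde X)_{I,J}\|_F^2\le\mathrm{OPT}_\delta .$$

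We prove in turn that a good $Z$ exists, that some candidate is nearly as good, and that the score selects a good candidate. Write $o=\mathrm{OPT}_\delta/(mn)$.

*1) Existence of a good $Z$:* Lemma 1 gives factor one only in expectation. Matrix concentration would give a probability bound, at the cost of a logarithm. The next lemma avoids this cost by paying for the fluctuations with the error saved by trimming.

**Lemma 4.** *Let $F\in\mathbb R^{m\times k}$ and $Y\in\mathbb R^{m\times N}$, and let $T$ be a uniform list of length $r\ge A_0k/\delta$. With probability at least $0.98$, there are a matrix $M$ and weights $v$ of loss at most $5\delta$ such that*
$$\sum_iv_i\|y^i-f^iMY_T\|^2\le\min_B\|Y-FB\|_F^2 .$$

*Proof:* Write $\mathcal E_w(B)=\frac1m\sum_iw_i\|y^i-f^iB\|^2$. Let $B_0$ minimize the unweighted error, with value $\Delta$, and put $e_i=\|y^i-f^iB_0\|^2$.

In both $F$ and $Y$, replace by zero the $\lceil\delta m\rceil\le2\delta m$ rows with largest $e_i$. These rows will receive weight zero at the end. From now on, all quantities refer to the modified matrices. With $t=\max_ie_i$, we have
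$$\Delta_0:=\mathcal E_{\mathbf 1}(B_0)\le\Delta-\delta t .\tag{1}$$
Let $(w^*,B^*)$ minimize $\mathcal E_w(B)$ subject to $\operatorname{loss}(w)\le\delta$. The minimum is attained, since $w$ may be restricted to finitely many vertices. Write its value as $\Delta_0-\Lambda$, where $\Lambda\ge0$.

*First estimate.* Let $r_0=\lfloor r/3\rfloor$. Call a list *good* if its weights from Lemma 1 have loss at most $\delta$. Let $\chi$ be the indicator of this property, and let $\pi_\ell$ be its probability for a uniform list of length $\ell$.

By Lemma 1(b), extensions of good lists are good. By Lemma 1(c) and Markov's inequality, $\pi_{r_0}\ge0.995$. The increments of $\pi_\ell$ sum to at most one, so some $\ell\in[r_0,2r_0)$ has $\pi_{\ell+1}-\pi_\ell\le1/r_0$.

Let $T_0$ be the first $\ell$ indices of $T$, and put $p=p(T_0)$ and $B_1=B_{T_0}$. Let $i$ be an independent uniform index. Apply Lemma 1(a) and replace $\chi(T_0)$ by the larger, symmetric quantity $\chi(T_0+i)$. Exchangeability and the optimality of least squares then give
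$$\mathbb E[\chi(T_0)\mathcal E_p(B_1)]\le\mathbb E[\chi(T_0+i)\,e_i]\le\pi_\ell\Delta_0+t(\pi_{\ell+1}-\pi_\ell).$$
On good lists, $\mathcal E_p(B_1)\ge\Delta_0-\Lambda$. Thus $\chi(T_0)(\mathcal E_p(B_1)-\Delta_0+\Lambda)$ is nonnegative and has mean at most $\Lambda+t/r_0$. With probability at least $0.99$, therefore, $T_0$ is good and
$$\mathcal E_p(B_1)\le\Delta_0+200(\Lambda+t/r_0).\tag{2}$$
Fix such a $T_0$.

*Correction.* Apply Lemma 2, with zero distance and $\eta=\delta$, to the vectors $\sqrt{\min\{p_i,w_i^*\}}\,f^i$. Multiplying the resulting weights by $\min\{p,w^*\}$ gives weights $v\le\min\{p,w^*\}$ of loss at most $3\delta$. Put
$$\Gamma=\tfrac1m\textstyle\sum_iv_if^{i\top}f^i,\qquad h_i=v_if^i\Gamma^+f^{i\top}.$$
Then $h_i\le\tau=2k/\delta$, and the average of the $h_i$ is at most $k$.

Let $B_v$ minimize $\mathcal E_v$, with value $\Delta_0-\Lambda_v$. Since $v\le w^*$, we have $\Lambda_v\ge\Lambda$. For every $B$,
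$$\|\Gamma^{1/2}(B-B_v)\|_F^2=\mathcal E_v(B)-\mathcal E_v(B_v).$$
Apply this to $B_0$ and to $B_1$. Using $\mathcal E_v(B_0)\le\Delta_0$, $v\le p$ and (2), we obtain
$$\|\Gamma^{1/2}(B_0-B_1)\|_F^2\le404(\Lambda_v+t/r_0).\tag{3}$$

Let $T_0'$ be the next $r_0$ indices of $T$. We add an unbiased correction of the type used in [4]:
$$B_2=B_1+\frac1{r_0}\sum_{i\in T_0'}v_i\Gamma^+f^{i\top}(y^i-f^iB_1).$$
The rows of $B_2$ are linear combinations of rows of $Y_T$, so $B_2=MY_T$ for some $M$. The conditional mean of $B_2$ satisfies the normal equations for $\mathcal E_v$. Its expected excess error is therefore a variance:
$$\mathbb E[\mathcal E_v(B_2)-\mathcal E_v(B_v)]\le\frac1{r_0m}\sum_iv_ih_i\|y^i-f^iB_1\|^2\le\frac2{r_0}\Big(kt+404\,\tau\,(\Lambda_v+t/r_0)\Big).$$
The last step uses $\|y^i-f^iB_1\|^2\le2t+2\|f^i(B_0-B_1)\|^2$ and (3).

For large $A_0$, the right side is at most $(\delta t+\Lambda_v)/100$. The excess is nonnegative, so with probability at least $0.99$,
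$$\mathcal E_v(B_2)\le(\Delta_0-\Lambda_v)+(\delta t+\Lambda_v)\le\Delta ,$$
by (1). Giving weight zero to the rows removed at the start raises the loss to at most $5\delta$. ∎

**Proposition 1.** *With probability at least $0.96$ over $T$ and $S$, there are $Z_0$ of rank at most $k$ and a $7\delta$-block on which $CZ_0R$ has squared error at most $\mathrm{OPT}_\delta$.*

*Proof:* Let $I^*\times J^*$ and $L=FB$ attain $\mathrm{OPT}_\delta$, where $F$ has $k$ columns. Set the rows of $F$ outside $I^*$ to zero. Let $X^*$ agree with $X$ on $I^*\times J^*$ and vanish elsewhere.

Apply Lemma 4 to $F$ and $X^*$. Zeroing sampled rows is a linear operation, which we absorb into $M$. We obtain $V=MR\in\mathbb R^{k\times n}$ and weights $p$, supported on $I^*$ and of loss at most $6\delta$, with
$$\sum_i\sum_{j\in J^*}p_i(X-FV)_{ij}^2\le\mathrm{OPT}_\delta .$$
Now apply Lemma 4 to the independent list $S$. The features are $V^\top$, zeroed outside $J^*$, and the targets are $(\operatorname{diag}(\sqrt p)X^*)^\top$. We obtain $M'\in\mathbb R^{c\times k}$ and weights $q$, supported on $J^*$ and of loss at most $6\delta$, with
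$$\sum_{i,j}p_iq_j(X-CM'V)_{ij}^2\le\mathrm{OPT}_\delta .$$
Take $Z_0=M'M$ and round. ∎

Proposition 1 involves no core. However, $Z_0$ depends on entries that have not been read, and the core is what lets us find a substitute.

*2) A good candidate:*

**Proposition 2.** *Given the event in Proposition 1, with probability at least $0.98$ some candidate has squared error at most $(1+\delta)\mathrm{OPT}_\delta$ on a $9\delta$-block.*

*Proof:* Let $E=X-CZ_0R$. From the block in Proposition 1, remove the rows with squared error above $\mathrm{OPT}_\delta/(\delta m)$ and the columns with squared error above $\mathrm{OPT}_\delta/(\delta n)$. This leaves an $8\delta$-block $I_0\times J_0$.

Let $Z_1$ be the matrix found in step 2 for the sublists of indices lying in $I_0$ and $J_0$. Put $D=C(Z_0-Z_1)R$, so that $X-CZ_1R=E+D$. For the analysis, set $E$ and $D$ to zero outside $I_0\times J_0$.

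Let $\epsilon=\delta/25$ and $\eta=\delta\epsilon/400$. Apply Corollary 1 to $C$ and $R$, zeroed outside $I_0$ and $J_0$. Here $\tau=2c/\eta=O(k/\delta^3)$, and the weights and vectors do not depend on the core. Write $\bar D_{ij}=u_i^\top\Theta v_j$ and $\bar E_{ij}=\sqrt{w_iw'_j}E_{ij}$.

Let $g$ be the average of $\bar E_{ij}u_iv_j^\top$ over all $(i,j)$. Bessel's inequality gives $\|g\|_F\le\sqrt o$. Primes on $g$ and $\langle\cdot\rangle$ denote averages over $T_1\times S_1$. We use three moment bounds.

- The sample averages of $u_iu_i^\top$ and $v_jv_j^\top$ each differ from the identity by at most $\tau^2/s_1$ in expected squared Frobenius norm.
- We have $\mathbb E\|g'-g\|_F^2\le\tau^2o/s_1$. Indeed, $T_1\times S_1$ is the union of $s_1$ cyclic diagonals, each an independent sample of $s_1$ entries, and Jensen's inequality applies.
- The variable $H=\langle E^2\rangle'-\langle\bar E^2\rangle'$ is nonnegative and has mean at most $2\eta o/\delta$, by the bounds on row and column errors.

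For large $A_1$ we have $s_1\ge200\tau^2/\epsilon^2$. By Markov's inequality, with probability at least $0.98$,
$$\langle\bar D^2\rangle'\ge(1-\epsilon)^2\|\Theta\|_F^2,\qquad\|g'-g\|_F\le\epsilon\sqrt o,\qquad H\le\epsilon o .$$
The optimality of $Z_1$ gives $\langle(\bar E+\bar D)^2\rangle'\le\langle(E+D)^2\rangle'\le\langle E^2\rangle'$. Hence
$$2\operatorname{tr}(g'^\top\Theta)+(1-\epsilon)^2\|\Theta\|_F^2\le\epsilon o .$$
This forces $\|\Theta\|_F\le3\sqrt o$, and so
$$\langle(\bar E+\bar D)^2\rangle=\langle\bar E^2\rangle+2\operatorname{tr}(g^\top\Theta)+\|\Theta\|_F^2\le o+(1+6+18)\epsilon o=(1+\delta)o .$$
Restrict $I_0\times J_0$ to the indices of weight one. ∎

*3) Selecting a candidate:* Trimmed squared error cannot be estimated from a sample, since it may be dominated by rare large entries. We show that such entries cost two well-fitting low-rank matrices nearly the same amount.

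**Proposition 3.** *Suppose that a candidate $Y_*$ has squared error at most $mn\,o_1$ on a $9\delta$-block $\mathcal B_1$. With probability at least $0.98$ over $T_2$ and $S_2$, the output has squared error at most $(1+6\delta)mn\,o_1$ on a $20\delta$-block.*

*Proof:* Let $\psi_Y$ be the analogue of $\psi'_Y$ on the whole matrix. Both functions are continuous and nonincreasing on $[0,\infty]$. For each candidate, choose $O(1/(\delta\kappa))$ points, including the endpoints, between which $\psi_Y$ changes by at most $\delta\kappa/2$.

There are at most $4^{s_1}$ candidates, and $s_2$ is a large multiple of $s_1/(\delta\kappa)^2$. Lemma 3 and a union bound give accuracy $\delta\kappa/2$ at all these points with probability at least $0.98$. By monotonicity,
$$|\psi'_Y(b)-\psi_Y(b)|\le\delta\kappa\qquad\text{for all candidates }Y\text{ and all }b\ge0 .$$

Let $b$ be the winning score. Put $E=X-Y_*$, $\widetilde E=X-\widetilde X$ and $D=\widetilde E-E$, so that $\operatorname{rank}D\le2k$. If $b>0$, minimality and continuity give $\psi'_{Y_*}(b)\ge\kappa$. In all cases, therefore,
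$$(1-\delta)\kappa b^2\le\langle\mathbf 1_{\mathcal B_1}\min\{E^2,b^2\}\rangle\le o_1 .\tag{4}$$

We also have $\psi_{\widetilde X}(b)\le(1+\delta)\kappa$. Round the corresponding weights and intersect with $\mathcal B_1$ to obtain a $19\delta$-block $\mathcal B_2$. Let $\Omega$ be the set of its entries with $|\widetilde E_{ij}|>b$. Then
$$\langle\mathbf 1_{\mathcal B_2}\min\{\widetilde E^2,b^2\}\rangle\le(1+\delta)\kappa b^2\le2o_1,\qquad\langle\mathbf 1_\Omega\rangle\le2\kappa .\tag{5}$$

Set $D$ to zero outside $\mathcal B_2$. Apply Corollary 1 to a factorization of $D$, with $d=2k$ and $\eta=\delta$. Since $2\kappa(4k/\delta)^2=\delta^2/12$,
$$\langle\mathbf 1_\Omega\bar D^2\rangle\le\tfrac{\delta^2}{12}\langle\bar D^2\rangle .$$
On $\mathcal B_2\setminus\Omega$ we have $D^2\le2E^2+2\min\{\widetilde E^2,b^2\}$. Thus $\langle\bar D^2\rangle\le6o_1+\frac12\langle\bar D^2\rangle$, which gives
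$$\langle\mathbf 1_\Omega\bar D^2\rangle\le\delta^2o_1 .\tag{6}$$

Restrict $\mathcal B_2$ to the indices of weight one. This is a $20\delta$-block on which $D=\bar D$ and
$$\widetilde E^2\le\min\{\widetilde E^2,b^2\}+(E^2-b^2)_++\mathbf 1_\Omega\big(D^2+2|E||D|\big).$$
Sum over this block and divide by $mn$. The first term is at most $(1+\delta)\kappa b^2$, by (5). The second is at most $o_1-(1-\delta)\kappa b^2$, by (4). The third is at most $3\delta o_1$, by (6) and the Cauchy–Schwarz inequality. Finally, (4) gives $2\delta\kappa b^2\le3\delta o_1$. ∎

*Proof of Theorem 1:* All three propositions apply with probability at least $0.92$. With $o_1=(1+\delta)o$, the output has squared error at most $(1+8\delta)\mathrm{OPT}_\delta$ on a $20\delta$-block. Remove the $\lceil8\delta m\rceil\le9\delta m$ rows of largest error. The remaining error is at most $(1-8\delta)(1+8\delta)\mathrm{OPT}_\delta\le\mathrm{OPT}_\delta$. ∎

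For bounded features, nothing has to be ignored.

**Corollary 2.** *Let $X\in[-1,1]^{m\times n}$, $0<\epsilon\le1$ and $m,n\ge240/\epsilon$. Run Algorithm 1 with $\delta=\epsilon/240$, and let $\widehat X$ be its output clipped entrywise to $[-1,1]$. With probability at least $0.9$,*
$$\|X-\widehat X\|_F^2\le\|X-X_k\|_F^2+\epsilon mn .\tag{7}$$

*Proof:* Clipping increases no entry's error. At most $60\delta mn$ entries lie outside the block, and each contributes at most $4$. ∎

### C. Error Bound for the Polynomial-Time Method

**Theorem 2.** *Let $X$ be arbitrary, with $0<\delta\le1/30$ and $m,n\ge1/\delta$. Let $\Delta$ be the least squared rank-$k$ error of $X$ after deleting at most $\delta n$ columns. For the output of Algorithm 2, there are random sets $I,J$ with*
$$\mathbb E|I^c|\le2\delta m,\qquad\mathbb E|J^c|\le6\delta n,\qquad\mathbb E\|(X-\widetilde X)_{I,J}\|_F^2\le\Delta .$$

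We use Lemma 1 of Oliveira [20]. If $z_1,\dots,z_c$ are independent copies of a vector $z$ with $\|z\|^2\le\tau$ and $\mathbb Ezz^\top\preceq\mathrm{Id}$, it gives
$$\Pr\Big(\big\|\tfrac1c\textstyle\sum_lz_lz_l^\top-\mathbb Ezz^\top\big\|_2\ge\tfrac12\Big)\le4c^2e^{-c/(80\tau)}.\tag{8}$$

*Proof:* Fix a subspace and a set of columns attaining $\Delta$. Remove a further $\lceil\delta n\rceil$ columns, namely those farthest from the subspace. Let $J_1$ be the rest, and let $t$ be their largest squared distance. Their squared distances sum to at most $\Delta-\delta nt$.

Apply Lemma 2 with $\eta=\delta/2$ to the vectors $a_j=x_j\mathbf 1_{j\in J_1}$. Then $\tau=4k/\delta$ and $2k\lambda=\delta t$. Write $\Sigma=\Sigma_w$, and let $\widehat\Sigma$ be the average of $w_ja_ja_j^\top$ over $S$. Apply (8) to the vectors $\sqrt{w_j}(\Sigma+\lambda\,\mathrm{Id})^{-1/2}a_j$, working on the range of $\Sigma$ if $\lambda=0$. With probability at least $1-\delta$,
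$$\tfrac12(\Sigma-\lambda\,\mathrm{Id})\preceq\widehat\Sigma\preceq\tfrac12(3\Sigma+\lambda\,\mathrm{Id}).\tag{9}$$
Call a column *bad* if it lies outside $J_1$ or has $w_j<1$. At most $4\delta n$ columns are bad. By Chernoff's bound, with probability at least $1-\delta$, at most $8\delta c$ sampled columns are bad. If either event fails, take $J=\emptyset$. Otherwise let $J$ consist of the columns that are not bad.

Assume both events hold. Let $P=UU^\top$, and let $\theta$ be the $(K+1)$-st eigenvalue of $CC^\top/c$, or zero if there is none. Decompose $\Sigma=\Sigma_1+\Sigma_2$, where
$$\Sigma_1=\Sigma^{1/2}P\Sigma^{1/2},\qquad\Sigma_2=\Sigma^{1/2}(\mathrm{Id}-P)\Sigma^{1/2}.$$
Since $\widehat\Sigma\preceq CC^\top/c$, the left side of (9) gives $\|\Sigma_2\|_2\le2\theta+\lambda$.

If $\theta>0$, the range of $P$ contains a $4k$-dimensional subspace orthogonal to all bad sampled columns. On this subspace, the quadratic forms of $\widehat\Sigma$ and $CC^\top/c$ agree. By the right side of (9), $\Sigma_1$ then has at least $4k$ eigenvalues that are at least $(2\theta-\lambda)/3$. Its top $k$ eigenvalues therefore sum to at most $\operatorname{tr}\Sigma_1-k(2\theta-\lambda)$. This last bound is trivial when $\theta=0$.

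It follows that the top $k$ eigenvalues of $\Sigma$ sum to at most $\operatorname{tr}\Sigma_1+2k\lambda$. The others sum to at most $\Delta/n-\delta t$. Hence
$$\sum_{j\in J}\|x_j-Px_j\|^2\le n\operatorname{tr}\Sigma_2\le\Delta-\delta nt+2nk\lambda=\Delta .$$
Finally, condition on $S$ and apply Lemma 1(c) with $F=U$ and $Y=X_{:,J}$. Include row $i$ in $I$ with probability $p_i(T)$. ∎

### D. Lower Bound

**Theorem 3.** *Let $0<\epsilon\le1/16$ and $m,n\ge40k/\epsilon^2$. Suppose that an adaptive randomized algorithm reads at most $N$ entries. Suppose also that, for every $X\in\{\pm1\}^{m\times n}$, its output satisfies (7) with probability at least $1/2$, or that it always satisfies (7) in expectation. Then*
$$N>\frac{k\max\{m,n\}}{1280\,\epsilon}.$$

On sign matrices, squared error at most $\|X-X_k\|_F^2$ on an $\alpha$-block implies (7) with $\epsilon=8\alpha$ after clipping. So, for small $\delta$, the leading term in Theorem 1 is optimal, and Theorem 2 is optimal up to one logarithm.

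*Proof:* By symmetry, assume $n\ge m$, and suppose that $N\le nk/(1280\epsilon)$. Split the rows into $k$ groups, each of size at most $2m/k$. For each group $g$ and column $j$, draw an independent uniform sign $\theta_{gj}$.

Let $a^2=8\epsilon$, and put $L_{ij}=a\theta_{gj}$ for $i$ in group $g$. Given $L$, draw independent signs $X_{ij}$ with means $L_{ij}$. The matrix $L$ has rank at most $k$, and $\mathbb E\|X-L\|_F^2=(1-8\epsilon)mn$. By Chebyshev's inequality, $\|X-X_k\|_F^2\le(1-7\epsilon)mn$ with probability at least $0.9$.

Given the algorithm's coins and observations, the signs $\theta_{gj}$ remain independent, and so do the columns of $X$. Let $\mu_{gj}$ be the posterior mean of $\theta_{gj}$. A new query changes one such mean $\mu$, by a martingale increment of conditional variance
$$\frac{a^2(1-\mu^2)^2}{1-a^2\mu^2}\le a^2 .$$
At termination, therefore, $\mathbb E\sum_{g,j}\mu_{gj}^2\le a^2N$.

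We may clip the output to $[-1,1]$. An unread entry has conditional variance $1-a^2\mu_{gj}^2$, so the conditional expected squared error is at least
$$mn-N-\frac{2ma^2}k\sum_{g,j}\mu_{gj}^2 .$$
We have $N\le\epsilon mn$ and $20ma^4N/k\le\epsilon mn$. The displayed quantity therefore has mean at least $(1-2\epsilon)mn$, which rules out (7) in expectation.

By Markov's inequality, it is also at least $(1-2\epsilon)mn$ with probability at least $0.9$. The conditional variance of the squared error is at most $4m^2n$. Chebyshev's inequality then shows that the squared error is at least $(1-3\epsilon)mn$ with probability at least $0.8$. Hence (7) fails with probability at least $0.7$, a contradiction. ∎

## V. Conclusions

We have shown that uniform sampling needs no assumption on the data once an $O(\delta)$ fraction of the rows and columns may be ignored. For large matrices, $\Theta((m+n)k/\delta)$ entries are necessary and sufficient to match the best rank-$k$ error, even when a $\delta$ fraction of the rows and columns is corrupted. Adaptive sampling can save at most a constant factor.

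The optimal bound uses a large core and a search exponential in $\mathrm{poly}(k/\delta)$. Our polynomial-time method avoids both, but loses a logarithm, holds in expectation, and does not handle corrupted rows. Whether one method can have the advantages of both remains open.
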